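# Combinatorial Optimization over Time: the price of bounded multiplicities, and hardness for forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjiashvili, Bosio and Weismantel introduced linear maximization over time on an independence system. An independent set is chosen at each of $T$ time steps, and an element, once activated, stays selected for a prescribed duration. They showed that a $\beta$-approximation for the static problem yields a $1.691\ldots\beta$-approximation over time, provided that elements may be reactivated without limit. They asked what happens when the number of activations is bounded, and whether matroids admit an approximation scheme. We answer both questions.

Suppose that there are $n$ elements, that each may be activated at most $u$ times, and let $H_u=1+\frac12+\dots+\frac1u$. Our main result is that approximation within $(1-\epsilon)\beta\ln n/H_u$ is NP-hard, for every rational $\beta\geqslant1$, on a class of independence systems whose static problem admits a $\beta$-approximation. This includes $\beta=1$, where the static problem is in P. We also give an algorithm with guarantee $\beta(\ln\min\{n,T\}/H_u+6)$ for every independence system with a static $\beta$-approximation. Hence the leading constant is optimal.

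For matroids we show that the maximum weight forest over time, without activation bounds, is APX-hard already for $T=3$.

## 1 Introduction

The integer knapsack and the binary knapsack are equally easy to approximate. The model of Adjiashvili, Bosio and Weismantel [1] extends the first of them to arbitrary independence systems, at a constant loss. This paper shows that the second cannot be extended at a constant loss unless P = NP, and determines how the loss depends on the number of available copies of each element.

Let $(A,\mathcal X)$ be an *independence system* (IS), that is, a nonempty family $\mathcal X$ of subsets of $A$ that is closed under taking subsets. Let $n=|A|$. We are given a total duration $T$ and, for each $a\in A$, a weight $w_a\in\mathbb Q$ and a duration $\tau_a\in[T]$. A *solution over time* is a sequence $\mathcal S=(S_1,\dots,S_T)$ in which

1) every $S_t$ belongs to $\mathcal X$, and

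2) every set $\{t:a\in S_t\}$ splits into intervals of length $\tau_a$, the *activations* of $a$.

The goal is to maximize $w(\mathcal S)=\sum_t w(S_t)$. Equivalently, each activation of $a$ earns the *profit* $p_a=\tau_aw_a$. In the *bounded problem* we are also given multiplicities $u_a\in\mathbb N_+$, and we require that

3) every $a\in A$ has at most $u_a$ activations.

Numbers are encoded in binary, and algorithms may return compact descriptions of their solutions.

Without condition 3), a static $\beta$-approximation gives an $\alpha\beta$-approximation over time, where $\alpha\approx1.691$ [1, Theorem 3]. The last open problem in [1] asks either to extend the 2-approximation for binary knapsack to the bounded problem, or to prove hardness of approximation. Our main result gives hardness. (A hardness statement is understood to be empty when its factor is below 1.)

**Theorem 1.** *For every rational $\beta\geqslant1$ there is a class of ISs, admitting a polynomial time $\beta$-approximation for linear maximization, on which the bounded problem with $u_a=u$ and $p_a=1$ for all $a$ is NP-hard to approximate*

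*(a) within $(1-\epsilon)\,\beta\ln n/H_u$, for every $\epsilon>0$ and every function $u=u(n)$ computable in time polynomial in $n$;*

*(b) within $\beta\,(\ln T/H_u-2)$, for all fixed $T$ and $u$.*

For $\beta=1$ the static problem on these ISs is a longest path computation in an acyclic digraph, so all the difficulty comes from the time dimension. Theorem 1 is matched by a greedy algorithm, which also handles unequal multiplicities.

**Theorem 2.** *If an IS admits a polynomial time $\beta$-approximation for linear maximization, then the bounded problem with $u_a\geqslant u$ for all $a$ admits a polynomial time approximation with guarantee*
$$\beta\left(\frac{\ln\min\{n,T\}}{H_u}+6\right).$$

For $\beta=1$ and any fixed $T$ and $u$, the two theorems locate the best achievable guarantee within an interval of length 8, assuming P $\neq$ NP. They also show how many copies of each element a constant guarantee requires.

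**Corollary 1.** *Assume* P $\neq$ NP*, and consider the bounded problem on general ISs whose static problem is in* P.

*(i) For fixed $u$, the approximation threshold is $(1\pm o(1))\ln n/H_u$. In the binary case $u=1$ it is $(1\pm o(1))\ln n$.*

*(ii) If all multiplicities are at least $n^c$ for a constant $c>0$, there is a $(6+1/c)$-approximation. If they equal a polynomial time computable $u(n)=n^{o(1)}$, there is in general no constant factor approximation.*

A second open problem in [1] concerns matroids without multiplicity bounds: is there a PTAS, or is the problem APX-hard? We settle it already for graphic matroids.

**Theorem 3.** *Finding a maximum weight forest over time is* APX*-hard, even if $T=3$, the graph is simple, and all weights lie in $\{1,2,3\}$.*

The value $T=3$ is the smallest possible, since for $T\leqslant2$ the problem reduces to its static version [1, Theorem 2].

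Section 2 discusses earlier work. Section 3 proves Theorems 1 and 2, with some technical claims deferred to the appendices, and Section 4 lists open questions. Theorem 3 is proved in Appendix A.

## 2 Related Work

The closest work is [1]. Its algorithm repeats a single independent set, generalizing the total-value heuristic of Kohli and Krishnamurti [10]. Its inapproximability result is APX-hardness for bipartite matchings, which are intersections of two matroids. A later paper by the same authors and Zenklusen [2] also considers a second variant of the model. As we recall it, it gives a constant guarantee for matroids when each element is used at most once; nothing from [2] is used here. We know of no earlier superconstant lower bound for the bounded problem with a tractable static problem, and of no earlier APX-hardness result for a single matroid in this model.

With unit durations, the bounded problem belongs to shifted combinatorial optimization, studied in an oracle setting by Koutecký et al. [11]. For arbitrary durations, grouping jobs of similar length is a standard way to obtain logarithmic guarantees; see [3] for a recent example. To obtain the exact constant we treat all durations together. Our algorithm combines shelves, as in strip packing [4], with the rule of comparing a density-greedy solution to a single large item, as in knapsack and budgeted coverage [9].

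Theorem 1 starts from the label cover hardness of Dinur and Steurer [5]. We pass from two provers to many provers, any two of which rarely agree. This idea is due to Feige [6] and was adapted to general projection games by Moshkovitz [12]. Claim 1 below is a version of it whose size stays small when the number of provers is a large polynomial.

Gupta, Talwar and Wieder [7] prove hardness for a multistage problem on graphic matroids. Their costs change over time, whereas all data in Theorem 3 are independent of time.

## 3 Results

A *shelf* of length $L$ consists of a set $S\in\mathcal X$ and integers $0\leqslant c_a\leqslant\lfloor L/\tau_a\rfloor$ for $a\in S$. It occupies $L$ consecutive time steps, during which each $a\in S$ is activated $c_a$ times in a row.

The constant $H_u$ comes from the following count.

**Proposition 1.** *Consider elements with pairwise different durations, each of multiplicity $u$. At most $LH_u$ of their activations fit inside an interval of length $L$.*

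*Proof.* The number of activations is at most the number of pairs $(j,\tau)$ of positive integers with $j\leqslant u$ and $j\tau\leqslant L$. This equals $\sum_{j\leqslant u}\lfloor L/j\rfloor\leqslant LH_u$. □

On the other hand, keeping one element of each duration $1,\dots,M$ active at all times completes $H_M$ activations per time step. To do so, one must replace exhausted short elements while the long ones are still running. We construct instances in which it is NP-hard to find such replacements.

### 3.1 The lower bound

A *label cover* instance consists of a bipartite multigraph $(V,Y,E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. Labelings $\varphi:V\to\Sigma$ and $\psi:Y\to\Sigma$ satisfy $e=vy$ if $\pi_e(\varphi(v))=\psi(y)$. The *value* is the largest fraction of edges that can be satisfied.

By [5, Corollary 1.4], for every constant $c>0$ it is NP-hard to decide whether an instance of size $N$, with $|\Sigma|\leqslant N$, has value 1 or value at most $(\log N)^{-c}$. Edge weights $\mu_e$ summing to 1, which are allowed in [5], can be removed by taking $\lfloor2|E|\mu_e\rfloor$ copies of each edge. This preserves value 1, and at most doubles both the value and the number of edges.

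Taking $c=3$, we may therefore assume that $|E|,|\Sigma|\leqslant N$, that $N$ is larger than any given constant, and that the value is either 1 (a *yes-instance*) or at most $(\ln N)^{-2}$ (a *no-instance*).

Given a set $C$ of *columns*, a *word* is a map $\sigma:C\to\Sigma\cup\{\bot\}$, where $\bot$ is a blank. The following claim is proved in Appendix A.

**Claim 1.** *Fix $k\in\mathbb N_+$ and let $2\leqslant M\leqslant N^k$. In polynomial time one can construct a set $C$ with $|C|\leqslant8N^4$, and implicit descriptions of families of words $F_1,\dots,F_M$, with the following properties.*

*(i) Given $m\in[M]$ and $\omega:C\times\Sigma\to\mathbb Q_{\geqslant0}$, a word $\sigma\in F_m$ maximizing $\sum_{c:\sigma(c)\neq\bot}\omega(c,\sigma(c))$ can be found in polynomial time.*

*(ii) For a yes-instance, some word without blanks belongs to all the families.*

*(iii) For a no-instance and $m\neq m'$, any $\sigma\in F_m$ and $\sigma'\in F_{m'}$ have the same non-blank symbol in at most $\delta|C|$ columns, where $\delta=k/N+4(\ln N)^{-2}$.*

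*Proof of Theorem 1.* Write $\beta=\kappa/\lambda$ with positive integers $\kappa\geqslant\lambda$. On a first reading one may take $\kappa=\lambda=1$. The parameters $k$, $T$ and $u$ will be chosen at the end, in such a way that $M=\lfloor T/u\rfloor$ satisfies $2\leqslant M\leqslant N^k$.

**The instance.** We call the members of $[M]$ *modes*. A *block* is a set $I=\{(j-1)\tau+1,\dots,j\tau\}\subseteq[M]$ with $j,\tau\in\mathbb N_+$. There are $\lfloor M/\tau\rfloor$ blocks of length $\tau$, and each mode lies in at most one of them.

The ground set consists of all tuples $(I,i,c,s)$, where $I$ is a block, $i\in[\kappa]$, $c\in C$ and $s\in\Sigma$. Such an element has duration $|I|$, weight $1/|I|$ and multiplicity $u$, so every activation has profit 1. Define
$$Q(m,i,\sigma)=\{(I,i,c,\sigma(c)):\ I\ni m,\ c\in C,\ \sigma(c)\neq\bot\}.$$
The family $\mathcal X$ consists of all subsets of the following sets.

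- *Ordinary sets:* $\bigcup_{i\in J}Q(m,i,\sigma_i)$, where $m\in[M]$, $J\subseteq[\kappa]$, $|J|=\lambda$, and $\sigma_i\in F_m$ for $i\in J$.
- *Full sets:* $\bigcup_{i\in[\kappa]}Q(m,i,\sigma)$, where $m\in[M]$ and $\sigma$ is a word without blanks that belongs to all the families.

**The static problem.** Given any weights, replace the negative ones by zero, and drop the corresponding elements from the final answer. By Claim 1(i), we can maximize the weight of $Q(m,i,\sigma)$ over $\sigma\in F_m$, for every $m$ and $i$. Taking the best $\lambda$ indices $i$ for each mode, and then the best mode, gives a heaviest ordinary set.

Each full set contains an ordinary set carrying at least a $\lambda/\kappa$ fraction of its weight. We therefore have a polynomial time $\beta$-approximation, which is exact for $\beta=1$.

**Yes-instances.** Let $\sigma$ be the word from Claim 1(ii). At each time $t\leqslant uM$, select the full set given by $\sigma$ and the mode $\lceil t/u\rceil$. At later times select nothing.

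Each element $(I,i,c,\sigma(c))$ is then selected for exactly $u|I|$ consecutive steps, which form $u$ activations. Thus conditions 1)–3) hold. Using $\lfloor M/\tau\rfloor\geqslant(M+1)/\tau-1$ and $u(M+1)>T$, we obtain
$$\mathrm{Opt}\geqslant\kappa|C|\,u\sum_{\tau=1}^M\left\lfloor\frac M\tau\right\rfloor\geqslant\kappa|C|\,T\,(H_M-1).\tag{1}$$

**No-instances.** Since $M\geqslant2$ and $\delta<1$, there are no full sets. Let $\mathcal S$ be any feasible solution. For each $t$, fix an ordinary set containing $S_t$, given by a mode $m_t$, an index set $J_t$ and words $\sigma_{t,i}$.

A *phase* is a maximal time interval on which $m_t$ is constant. An activation is *internal* if it lies within one phase, and *crossing* otherwise.

Suppose that $m_t\neq m_{t+1}$. An element $(I,i,c,s)$ of $S_t\cap S_{t+1}$ must satisfy $i\in J_t\cap J_{t+1}$ and $\sigma_{t,i}(c)=\sigma_{t+1,i}(c)=s$. By Claim 1(iii), at most $\lambda\delta|C|$ pairs $(i,c)$ qualify. Each pair supplies at most one element of each duration, so
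$$w(S_t\cap S_{t+1})\leqslant\lambda\delta|C|H_M.$$

At any given time, an element whose current activation is crossing belongs to such an intersection at one of the two ends of the current phase. Summing over time, the crossing activations contribute at most $2T\lambda\delta|C|H_M$ to $w(\mathcal S)$.

To count the internal activations, fix a pair $(i,c)$. Split $\{t:i\in J_t\}$ into maximal intervals on which both $m_t$ and $\sigma_{t,i}(c)$ are constant. Every internal activation of an element $(I,i,c,s)$ lies within one of these intervals.

Within such an interval the symbol $s$ is fixed and $I$ must contain a fixed mode. The available elements with this pair $(i,c)$ therefore have pairwise different durations. By Proposition 1, an interval of length $L$ contains at most $LH_u$ of their activations. Over all pairs $(i,c)$, the interval lengths sum to $\lambda|C|T$. Hence
$$\mathrm{Opt}\leqslant\lambda|C|\,T\,(H_u+2\delta H_M).\tag{2}$$

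**The parameters.** By (1) and (2), it is NP-hard to achieve a guarantee smaller than
$$\Gamma=\beta\,\frac{H_M-1}{H_u+2\delta H_M}.$$

For (a), fix $k$ with $k/(k+5)>1-\epsilon$ and let $M=N^k$. The ground set does not depend on $u$, so we may then set $u=u(n)$ and $T=uM$. We have $n\leqslant8\kappa N^5MH_M$, so the reduction is polynomial and $\ln n\leqslant(k+5+o(1))\ln N$. Moreover, $H_M\geqslant k\ln N$ and $\delta H_M\to0$ as $N\to\infty$. Since $H_u\geqslant1$, it follows that $\Gamma>(1-\epsilon)\beta\ln n/H_u$ for large $N$.

For (b), we may assume $\ln T>2H_u\geqslant1+\ln u$, so that $M=\lfloor T/u\rfloor\geqslant2$. Take $k=1$. As $N\to\infty$, the gap $\Gamma$ tends to $\beta(H_M-1)/H_u$. This limit is strictly larger than $\beta(\ln T/H_u-2)$, because
$$H_M-1>\ln(T/u)-1\geqslant\ln T-2H_u.\qquad\square$$

### 3.2 A matching algorithm

We call the static $\beta$-approximation the *oracle*. We discard elements with $w_a\leqslant0$. We also discard elements with $\{a\}\notin\mathcal X$, which the oracle detects when given a unit weight vector.

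The following algorithm takes a parameter $b\in\mathbb N_+$ with $b\leqslant u_a$ for all $a$. It maintains the remaining time $R$ and the remaining multiplicities $r_a$. Its shelves of length $L$ use the counts
$$c_a(L)=\min\{b,\ r_a,\ \lfloor L/\tau_a\rfloor\}.$$

**Algorithm 1** Greedy Shelves$(b)$

```
1: r_a ← u_a for all a;   R ← T;   Λ ← { j·τ_a : a ∈ A, j ∈ [b] }
2: call the oracle with weights p_a·c_a(T), and store the resulting
   shelf of length T as a separate solution
3: while some L ∈ Λ satisfies L ≤ R do
4:    for each such L, call the oracle with weights p_a·c_a(L),
      obtaining a shelf of length L and profit g_L
5:    choose L maximizing g_L / L;  if g_L = 0, leave the loop
6:    append as many identical copies of this shelf as R and r allow,
      and update R and r
7: return the better of the stored shelf and the sequence of shelves
```

After line 6, either $R<L$, in which case $L$ is never considered again, or $\min\{b,r_a\}$ has decreased for some $a$. Each event occurs at most $nb$ times. The running time and the size of the output are thus polynomial in $b$ and the input size.

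We compare the algorithm with a relaxation that allows preemption. Call $x\in\mathbb R_{\geqslant0}^A$ *admissible* if $x_a\leqslant u_a$ for all $a$, and there is a list of $T$ independent sets in which each $a$ occurs at least $\tau_ax_a$ times. The activation counts of any feasible solution are admissible.

**Proposition 2.** *Let $\mathrm{Alg}$ be the value returned by Greedy Shelves$(b)$, and let $\tau_{\min}=\min_a\tau_a$. Every admissible $x$ satisfies*
$$\sum_ap_ax_a\leqslant\left(1+2\beta+\beta\,\frac{\ln(T/\tau_{\min})}{H_b}\right)\mathrm{Alg}.$$

*Proof.* Let $r$ be the final vector of remaining multiplicities, let $b_a=\min\{b,r_a\}$, and put $H_0=0$. The three claims below are proved in Appendix B.

**Claim 2.** *There is a set $S\in\mathcal X$ such that $\sum_ap_ax_a\leqslant\mathrm{Alg}+\frac T{H_b}\sum_{a\in S}w_aH_{b_a}$.*

For this $S$ and real $L>0$, define
$$f(L)=\sum_{a\in S}p_a\min\{b_a,\lfloor L/\tau_a\rfloor\}=\sum_{a\in S}p_a\sum_{j=1}^{b_a}\mathbf 1[L\geqslant j\tau_a].$$
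Integrating term by term gives
$$\int_0^\infty\frac{f(L)}{L^2}\,dL=\sum_{a\in S}p_a\sum_{j=1}^{b_a}\frac1{j\tau_a}=\sum_{a\in S}w_aH_{b_a}.\tag{3}$$
The greedy sequence bounds this integral up to $T$, and the stored shelf bounds the rest.

**Claim 3.** $\ T\int_0^Tf(L)L^{-2}\,dL\leqslant\beta\,(1+\ln(T/\tau_{\min}))\,\mathrm{Alg}$.

**Claim 4.** $\ T\int_T^\infty f(L)L^{-2}\,dL\leqslant\beta\,(2H_b-1)\,\mathrm{Alg}$.

Substituting (3) and these two bounds into Claim 2 proves the proposition. □

To obtain a guarantee in terms of $n$, we bundle the activations of very short elements.

*Proof of Theorem 2.* Let
$$b=\min\{u,n\},\qquad\theta=\frac T{2nb},\qquad k_a=\lceil\theta/\tau_a\rceil,\qquad u'_a=\lfloor u_a/k_a\rfloor.$$
The *bundled instance* contains the elements with $u'_a\geqslant b$. Such an element has weight $w_a$, duration $k_a\tau_a$ and multiplicity $u'_a$. If $k_a>1$, then $k_a\tau_a<2\theta\leqslant T$. All new durations therefore lie between $\max\{1,\theta\}$ and $T$.

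Every solution of the bundled instance is feasible for the original one. Our first candidate is the output of Greedy Shelves$(b)$ on the bundled instance. It is computed in polynomial time because $b\leqslant n$.

Let $\ell_a$ be the number of activations lost by bundling. Thus $\ell_a=u_a-k_au'_a$ if $a$ was kept, and $\ell_a=u_a$ otherwise. If $k_a=1$, then $\ell_a=0$. If $k_a>1$, then $\ell_a<bk_a$, so $\ell_a\tau_a<2b\theta=T/n$. All lost activations can therefore be run one after another within time $T$. This is our second candidate.

Let $x$ be the activation counts of an optimal solution. The vector $x'_a=\max\{0,x_a-\ell_a\}/k_a$ is admissible for the bundled instance, and
$$\mathrm{Opt}\leqslant\sum_ap_a\ell_a+\sum_{a\text{ kept}}k_ap_ax'_a.$$
By Proposition 2, the better candidate has guarantee
$$2+2\beta+\beta\,\frac{\ln\min\{T,2nb\}}{H_b}.$$

If $b=u$, the fraction is at most $\ln\min\{n,T\}/H_u+2$, since $\ln(2b)\leqslant2H_b$. If $b=n$, it is at most $\ln(2n^2)/H_n\leqslant2$, since $H_n\geqslant\ln n+\frac12$. The theorem follows from $2+4\beta\leqslant6\beta$. □

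## 4 Conclusion and Future Work

On general independence systems, limiting each element to $u$ activations makes the optimal approximation guarantee $\beta\ln n/H_u$, up to lower order terms, whenever $u=n^{o(1)}$ is efficiently computable and P $\neq$ NP. The constant guarantee of [1] thus depends on having polynomially many copies of each element. Even with unlimited copies, it cannot be improved to an approximation scheme for graphic matroids. Three questions remain open here.

**The additive term.** For $\beta=1$ and fixed $T$ and $u$, the threshold lies between $\ln T/H_u-2$ and $\ln T/H_u+6$. We do not know its exact value.

**Conflict graphs.** The ISs of Theorem 1 are not given by pairwise conflicts. Does a logarithmic lower bound also hold for stable sets in perfect graphs?

**The constant for matroids.** The inapproximability factor given by Theorem 3 is very close to 1, so a wide gap to $\alpha$ remains.

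# Appendices

## A Complexity proofs

*Proof of Claim 1.* Choose a prime $q$ with $N\leqslant q\leqslant2N$. Since $M\leqslant q^k$, we can assign to the modes distinct polynomials $P_1,\dots,P_M$ over $\mathbb F_q$ of degree less than $k$.

For each $y\in Y$, of degree $d_y\leqslant q$, fix a map $g_y$ from $\mathbb F_q$ to the edges at $y$ under which each edge has at most $\lceil q/d_y\rceil\leqslant2q/d_y$ preimages.

Let $C=E\times\mathbb F_q^3$. For a column $c=(e,z,i,j)$, let $y$ be the end of $e$ in $Y$, and define
$$e_m(c)=g_y\big(iP_m(z)+j\big).$$
Let $v_m(c)$ be the end of this edge in $V$. Each labeling $\varphi:V\to\Sigma$ defines the word
$$\sigma_{m,\varphi}(c)=\pi_{e_m(c)}\big(\varphi(v_m(c))\big),$$
with a blank wherever the partial map is undefined. Let $F_m$ be the family of all words $\sigma_{m,\varphi}$.

(i) For fixed $m$, the symbol in each column depends on the label of a single vertex. The objective is therefore a sum over $v\in V$, and each label can be optimized separately. (For $\beta=1$, the static problem amounts to choosing a mode and then one label per vertex, which is the longest path problem mentioned in the introduction.)

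(ii) If $\varphi$ and $\psi$ satisfy all edges, then $\sigma_{m,\varphi}(c)=\psi(y)$ for every $m$.

(iii) Fix $m\neq m'$ and labelings $\varphi,\varphi'$, and choose $c$ uniformly at random. The event $P_m(z)=P_{m'}(z)$ has probability at most $k/N$.

Condition on $e$ and on a value of $z$ outside this event. Then $iP_m(z)+j$ and $iP_{m'}(z)+j$ are independent and uniform. Hence $e_m(c)$ and $e_{m'}(c)$ are independent, and each takes any given value with probability at most $2/d_y$.

Let $h_y(s)$ be the fraction of edges at $y$ along which $\varphi$ projects to $s$, and define $h'_y(s)$ likewise for $\varphi'$. The conditional probability that $\sigma_{m,\varphi}$ and $\sigma_{m',\varphi'}$ have the same non-blank symbol in column $c$ is at most
$$4\sum_sh_y(s)h'_y(s)\leqslant4\max_sh_y(s).$$

The expectation of $\max_sh_y(s)$ over $e$ is the fraction of edges satisfied by $\varphi$ together with the best $\psi$. For a no-instance this is at most $(\ln N)^{-2}$, which proves (iii). □

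**Theorem 3.** *Finding a maximum weight forest over time is* APX*-hard, even if $T=3$, the graph is simple, and all weights lie in $\{1,2,3\}$.*

*Proof.* We reduce from 3-dimensional matching. The input consists of disjoint sets $X,Y,Z$ and $m$ triples in $X\times Y\times Z$. The goal is to find a largest family of pairwise disjoint triples, whose size we denote by $\nu$. The problem is APX-hard even if each point lies in at most three triples [8], in which case $\nu\geqslant m/7$. We assume that every point lies in some triple.

**The graph.** The vertices of $G$ are a root $r$, the points of $X\cup Y$, two vertices $z,z'$ for each $z\in Z$, and four vertices $x_e,y_e,a_e,b_e$ for each triple $e$. The edges are as follows.

| Class | Duration | Weight | Edges for the points | Edges for each triple $e=(x,y,z)$ |
|---|---|---|---|---|
| $E_1$ | 1 | 2 | $rz,\ rz'$ for $z\in Z$ | $xx_e,\ yy_e$ |
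| $E_2$ | 2 | 3 | $rx$ for $x\in X$, $\ ry$ for $y\in Y$ | $za_e,\ a_ex_e,\ z'b_e,\ b_ey_e$ |
| $E_3$ | 3 | 1 | none | $a_eb_e$ |

Both $E_1$ and $E_2$ are forests. We identify $E_3$ with the set of triples. The edge $a_eb_e$ joins the tree of $E_2$ containing $z$ to the tree containing $z'$. Hence, for $K\subseteq E_3$, the set $E_2\cup K$ is a forest exactly when the triples of $K$ have distinct third coordinates.

The contracted graph $G/E_1$ has the vertices $r$, $X\cup Y$, and all $a_e,b_e$. Its edges are all $rx$ and $ry$, together with $ra_e$, $a_ex$, $rb_e$, $b_ey$ and $a_eb_e$ for each triple. Let $\mathrm{rk}$ be the rank function of its graphic matroid. Note that $E_2$ connects $G/E_1$.

**Normal form.** Suppose that a solution does not use some edge of $E_2$. Activate it at times 1 and 2, gaining 6. At each of these times at most one cycle appears, and this cycle contains an edge outside $E_2$. Cancelling the activations of at most two such edges restores feasibility and costs at most 6. We may thus assume that all of $E_2$ is used.

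Then $E_2$ is partitioned into the set $B_1$ of edges present at time 1 and the set $B_3$ of edges present at time 3. Let $K\subseteq E_3$ be the selected edges of duration 3. Outside $E_1$, the three forests are
$$D_1=B_1\cup K,\qquad D_2=E_2\cup K,\qquad D_3=B_3\cup K.$$

At each time $t$ we may assume that as many edges of $E_1$ as possible are added, namely $|E_1|+\mathrm{rk}(D_t)-|D_t|$. Since $\mathrm{rk}(D_2)=\mathrm{rk}(E_2)$ and $\sum_t|D_t|=2|E_2|+3|K|$, the weight over time is
$$6|E_2|+3|K|+2\sum_{t=1}^3\big(|E_1|+\mathrm{rk}(D_t)-|D_t|\big)=W_0+2\gamma-3|K|,\tag{4}$$
where
$$W_0=6|E_1|+4|E_2|+2\,\mathrm{rk}(E_2),\qquad\gamma=\mathrm{rk}(D_1)+\mathrm{rk}(D_3)-|E_2|.$$
We show that the optimum is $W_0+\nu$.

**From a forest over time to a matching.** Let $U$ be the set of points of $X\cup Y$ covered by $K$. In $G/E_1$, consider the subgraph induced by $r$, $U$, and the vertices $a_e,b_e$ with $e\in K$. It has $1+|U|+2|K|$ vertices, and it contains $K$ and exactly $|U|+4|K|$ edges of $E_2$. Every other edge of $E_2$ lies in just one of $D_1$ and $D_3$. Therefore
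$$\mathrm{rk}(D_1)+\mathrm{rk}(D_3)\leqslant2(|U|+2|K|)+\big(|E_2|-|U|-4|K|\big),$$
that is, $\gamma\leqslant|U|$.

Let $K'$ be an inclusion-maximal family of disjoint triples in $K$. The third coordinates in $K$ are distinct, so each triple of $K\setminus K'$ shares its first or second point with a triple of $K'$. Thus $|U|\leqslant|K|+|K'|$, and (4) is at most
$$W_0+2|K'|-|K|\leqslant W_0+|K'|.$$

**From a matching to a forest over time.** Let $K$ consist of $\nu$ disjoint triples, so that $E_2\cup K$ is a forest of $G$. Naming edges as in $G/E_1$, let
$$B_1=\{rx:x\in X\}\cup\{b_ey:\text{all }e\}\cup\{rb_e:e\in K\}\cup\{ra_e:e\notin K\},$$
and let $B_3=E_2\setminus B_1$.

Orient $D_1$ as follows:

- $x\to r$ for $x\in X$;
- $a_e\to r$ and $b_e\to y$ for $e\notin K$;
- $a_e\to b_e$, $y\to b_e$ and $b_e\to r$ for $e\in K$.

Each vertex has out-degree at most one, and there is no directed cycle. Hence $D_1$ is a forest of $G/E_1$. The same holds for $D_3$, by exchanging $X$ with $Y$ and $a_e$ with $b_e$. Thus $\gamma=2|K|$, and (4) equals $W_0+\nu$.

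Finally, $|E_1|\leqslant4m$, $|E_2|\leqslant6m$ and $\mathrm{rk}(E_2)\leqslant4m$, so $W_0\leqslant56m\leqslant392\nu$. The optimum is therefore at most $393\nu$. A solution of weight $\mathrm{Opt}-\Delta$ yields, in polynomial time, at least $\nu-\Delta$ disjoint triples. This is an L-reduction. □

## B Proof of Claims for Theorem 2

*Proof of Claim 2.* We first show that
$$x_a\leqslant(u_a-r_a)+x_a\frac{H_{b_a}}{H_b}.\tag{5}$$
This is immediate if $r_a\geqslant b$. Otherwise $b_a=r_a$. Since $H_j/j$ is nonincreasing and $b\leqslant u_a$, we have $H_{r_a}/H_b\geqslant r_a/b\geqslant r_a/u_a$. Using $x_a\leqslant u_a$, we get
$$x_a\left(1-\frac{H_{b_a}}{H_b}\right)\leqslant u_a\left(1-\frac{r_a}{u_a}\right)=u_a-r_a,$$
which is (5).

Multiply (5) by $p_a$ and sum over $a$. The sum $\sum_ap_a(u_a-r_a)$ is the profit of the greedy sequence, so it is at most $\mathrm{Alg}$. If $S_1,\dots,S_T$ are the independent sets witnessing that $x$ is admissible, then
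$$\sum_ap_ax_aH_{b_a}=\sum_a(\tau_ax_a)\,w_aH_{b_a}\leqslant\sum_{t=1}^T\sum_{a\in S_t}w_aH_{b_a}.$$
Take $S$ to be the set $S_t$ with the largest inner sum. □

*Proof of Claim 3.* Place the greedy shelves consecutively on the real interval $[0,T)$, starting at 0. Let $\rho(s)$ be the profit per unit length of the shelf covering the point $s$, and let $\rho(s)=0$ if there is none. Then $\int_0^T\rho(s)\,ds\leqslant\mathrm{Alg}$. We show that
$$\frac{f(L)}L\leqslant\beta\rho(s)\qquad\text{whenever }s\geqslant0\text{ and }0<L\leqslant T-s.\tag{6}$$

We may assume $f(L)>0$. Let $L'$ be the largest member of $\Lambda$ that is at most $L$. All jumps of $f$ occur in $\Lambda$, so $f(L')=f(L)$.

Suppose that $s$ is covered by a shelf. At the start of the iteration that created this shelf we had $R\geqslant T-s\geqslant L'$, so the length $L'$ was considered. The remaining multiplicities at that moment were at least their final values. Hence
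$$f(L')\leqslant\sum_{a\in S}p_ac_a(L')\leqslant\beta g_{L'}\leqslant\beta L'\rho(s),$$
which gives (6).

If $s$ is not covered, then $R\geqslant L'$ at termination. The loop was therefore left in line 5, with $g_{L'}=0$. The first two inequalities above then contradict $f(L')>0$. This proves (6).

Integrating (6) over $s\in[0,T-L]$ gives $(T-L)f(L)/L\leqslant\beta\,\mathrm{Alg}$. Taking $s=T-L$ in (6) and integrating over $L$ gives $\int_0^Tf(L)L^{-1}dL\leqslant\beta\,\mathrm{Alg}$. Since $f$ vanishes below $\tau_{\min}$,
$$T\int_0^T\frac{f(L)}{L^2}\,dL=\int_{\tau_{\min}}^T\frac{(T-L)f(L)}L\,\frac{dL}L+\int_0^T\frac{f(L)}L\,dL\leqslant\beta\left(\ln\frac T{\tau_{\min}}+1\right)\mathrm{Alg}.\qquad\square$$

*Proof of Claim 4.* Integrating term by term gives
$$T\int_T^\infty\frac{f(L)}{L^2}\,dL=\sum_{a\in S}p_a\sum_{j=1}^{b_a}\min\left\{1,\frac T{j\tau_a}\right\}.$$

Let $T_a=\lfloor T/\tau_a\rfloor\geqslant1$. If $b_a\leqslant T_a$, the inner sum equals $b_a\leqslant\min\{b,T_a\}$. Otherwise $T_a<b$, and since $T/\tau_a\leqslant2T_a$, the inner sum is at most $T_a+2T_a(H_b-1)$. In both cases it is at most $(2H_b-1)\min\{b,T_a\}$.

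The weights in line 2 of the algorithm are exactly $p_a\min\{b,T_a\}$. Hence $\sum_{a\in S}p_a\min\{b,T_a\}\leqslant\beta\,\mathrm{Alg}$, and the claim follows. □
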